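# Random Walk Concentration in the Degree-Corrected Stochastic Block Model, One Factor at a Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kloumann, Ugander and Kleinberg [2] explained the success of personalized PageRank in seed set expansion by computing the landing probabilities of short walks in the stochastic block model. Ragain [1] carried this analysis to the degree-corrected model (DCSBM). His main theorem says that a node's landing probability, divided by its degree parameter, concentrates around a value that depends only on its community.

His proof controls the weighted number of edges between every node and every community. It then reassembles the random path counts from these quantities by induction, tracking the errors along the way.

The goal of this note is to remove that decomposition. Let $A$ be the adjacency matrix, $M$ the matrix of edge probabilities, and $u$ the starting distribution. Our argument is the chain

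$$uA^k\simeq uMA^{k-1}\simeq uM^2A^{k-2}\simeq\cdots\simeq uM^k,$$

where $\simeq$ is entrywise agreement up to a factor $1+o(1)$. In each link, the factor being replaced acts on a deterministic vector, so a Chernoff bound applies. The factors to its right are nonnegative, so they cannot increase a relative error, however they depend on the replaced factor. Communities are needed only to evaluate $uM^k$ and to check the size condition in the Chernoff bound.

The theorem is not correct as printed in [1]: its formula contains slips, and its density condition is too weak when degrees are very uneven. We prove the corrected statement, for all nodes simultaneously, including sparse graphs and unbounded degree ratios. Section 4 lists each correction and Section 6 gives counterexamples.

## 2 Related Work

### Counting paths through communities

The closest work is [1], which contains the only earlier argument for this theorem that we know. It follows [2], where edge counts between nodes and blocks give concentration of block averages in the dense stochastic block model. Both papers use Chernoff bounds and the nonnegativity of path counts, as we do. The conclusion of [1] anticipates a streamlined proof that extends to other models with independent edges.

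### Comparison with the expected graph

Li, Chien and Milenkovic [5] compare landing probabilities with those of the expected graph in $\ell_1$ and $\ell_2$, using spectral estimates. Chen, Zhang and Rohe [6] obtain entrywise bounds for personalized PageRank in the DCSBM with bounded degree ratio, using eigenvector perturbation. Neither of these results is the nodewise relative estimate for each walk length considered here.

Nearer in method, Avrachenkov et al. [4, Section 4.2] prove entrywise convergence of PageRank on Chung–Lu graphs by combining Bernstein's inequality for one matrix–vector product with a bound on the resolvent. Comparison with a deterministic counterpart is also standard for graph neural networks on random graphs [7].

## 3 Preliminaries and Notation

### The DCSBM

The $n$ nodes are partitioned into nonempty communities $V_1,\dots,V_C$, and $c(x)$ is the community of $x$. The model [3] has parameters $\theta_x>0$ and a symmetric nonnegative matrix $\omega$ with positive diagonal. All parameters may vary with $n$. We assume that

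$$M_{yx}=\theta_y\theta_x\,\omega_{c(y)c(x)}\le 1\qquad\text{for all }x,y.$$

The graph is simple and directed: $A_{xx}=0$, and the other entries $A_{yx}$ are independent Bernoulli variables with means $M_{yx}$. Put

$$\Theta_J=\sum_{y\in V_J}\theta_y,\qquad \sigma_J=\sum_{y\in V_J}\theta_y^2,\qquad m_J=\max_{y\in V_J}\theta_y .$$

### Landing probabilities

Vectors are rows, and $|a|$ is the sum of the entries of $a$. Let $u$ be the uniform distribution on the source community $V_{C_0}$. As in the proof in [1], landing probabilities are normalized path counts,

$$p^k=uA^k/|uA^k|,$$

where paths may repeat nodes and edges. (Set $p^k=0$ if there are no such paths.) Section 5 treats the walk that moves to a uniformly chosen out-neighbor.

### Relative error

For nonnegative random vectors, write $a\simeq b$ if, for every $\eta>0$, the entrywise inequalities $e^{-\eta}b\le a\le e^{\eta}b$ hold with probability tending to one. This is an equivalence relation. Multiplying and adding the inequalities shows that

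$$a\simeq b\quad\Longrightarrow\quad aB\simeq bB\quad\text{for every nonnegative random matrix }B. \tag{1}$$

No independence is needed in (1). Likewise, $a\simeq b$ with $b\ne0$ implies $a/|a|\simeq b/|b|$.

The only outside result we use is the Chernoff bound [8, Theorem 1.1]. If $X$ is a sum of independent variables in $[0,b]$ with $\mathbb EX=\mu$, then for $0<\eta<1$,

$$\Pr\big[\,|X-\mu|>\eta\mu\,\big]\le 2e^{-\eta^2\mu/(3b)}. \tag{2}$$

## 4 Theoretical Results

We measure density by

$$\Lambda=\min_{x,J:\ \omega_{Jc(x)}>0}\ \theta_x\,\omega_{Jc(x)}\,\frac{\sigma_J}{m_J}.$$

**Theorem 1 (DCSBM Random Walk Concentration).** *Suppose $\Lambda/\log n\to\infty$. Define*

$$q^0_I=\mathbf 1(I=C_0),\qquad q_I^k=\sum_J D_{JI}\,q_J^{k-1},\qquad D_{JI}=\frac{\sigma_J}{\Theta_J}\,\omega_{JI}\,\Theta_I .$$

*Fix $K$ and $\epsilon,\delta>0$. For all large $n$, with probability at least $1-\delta$, every node $x$ and every $1\le k\le K$ satisfy*

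$$\frac{p_x^k}{\theta_x}\in[1-\epsilon,\,1+\epsilon]\cdot\frac{q^k_{c(x)}}{\Theta_{c(x)}\sum_J q_J^k}.$$

The bound $K$ on the length also appears in the proof in [1]. The statement differs from the printed one in four places.

1. **Normalization.** The printed formula has $\Theta_{c(x)}$ in the numerator. For one community with $\theta\equiv1$, this would give $p_x^k\approx n$. The proof in [1] ends with it in the denominator, as here.

2. **The matrix $D$.** The theorem and Lemma 2 of [1] print two different matrices. Ours is the one obtained by substituting the expectation computed in its Lemma 1 into its inductive step.

3. **Length zero.** We need $k\ge1$, since $p^0$ is uniform on $V_{C_0}$ and need not be proportional to $\theta$ there.

4. **Density.** The theorem in [1] omits a density condition, but its proof asks that $\tilde\mu=\min_{x,J}\theta_x\omega_{Jc(x)}\Theta_J$ be large compared with $\log n$. For the sums in that proof, the ratio $\mu/b$ in (2) is actually $\theta_x\omega_{Jc(x)}\sigma_J/m_J$, apart from the absent loop. Thus our hypothesis is what that proof requires. If $\omega$ is positive and $\theta$ varies by at most a factor $R$ within each community, then $\tilde\mu/R\le\Lambda\le\tilde\mu$, so the two conditions agree for bounded $R$. For unbounded $R$, the condition on $\tilde\mu$ is insufficient (Section 6.1).

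The proof uses one lemma, which makes no reference to communities or degree parameters.

### 4.1 Replacing one factor

**Lemma 1.** *Let $w\ge0$ be deterministic. Suppose $(wM)_x\ge Lw_y$ whenever $M_{yx}>0$, where $L/\log n\to\infty$. Then $wA\simeq wM$.*

**Proof:** Fix $x$ and let $\mu=(wM)_x$. If $\mu=0$, then $(wA)_x=0$ almost surely. Otherwise $(wA)_x+w_xM_{xx}$ has mean $\mu$ and is a sum of independent terms in $[0,\mu/L]$, one of which is the constant $w_xM_{xx}$. For fixed $0<\eta<1$, (2) gives

$$\Pr\big[\,|(wA)_x-\mu|>(\eta+1/L)\mu\,\big]\le 2e^{-\eta^2L/3}=o(1/n).$$

Take a union bound over $x$. ∎

### 4.2 Replacing every factor

**Proof of Theorem 1:** Let $v^0$ equal $\sigma_{C_0}/\Theta_{C_0}^2$ on $V_{C_0}$ and zero elsewhere. For $k\ge1$, let $v^k_x=\theta_xq^k_{c(x)}/\Theta_{c(x)}$. For every $k\ge0$ and every $J$,

$$\sum_{y\in V_J}v^k_y\theta_y=\frac{q^k_J\sigma_J}{\Theta_J},\qquad \max_{y\in V_J}v^k_y\le\frac{q_J^km_J}{\Theta_J},$$

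where the case $k=0$ uses $\sigma_J\le m_J\Theta_J$. The equality gives

$$(v^kM)_x=\sum_J\theta_x\,\omega_{Jc(x)}\frac{q^k_J\sigma_J}{\Theta_J}=v^{k+1}_x .$$

By the inequality, the term $J=c(y)$ alone is at least $\Lambda v_y^k$ whenever $M_{yx}>0$. Lemma 1 therefore gives $v^kA\simeq v^{k+1}$, and (1) gives

$$v^0A^k\simeq v^1A^{k-1}\simeq\cdots\simeq v^k. \tag{3}$$

Since $v^0$ is a positive multiple of $u$ and $|v^k|=\sum_Jq_J^k\ge D_{C_0C_0}^{\,k}>0$, normalizing yields $p^k\simeq v^k/\sum_Jq_J^k$ for each of $k=1,\dots,K$. ∎

This reduction loses nothing. If $v^0A^k\simeq v^k$ for all $k\le K$, then (1) gives $v^kA\simeq v^0A^{k+1}\simeq v^{k+1}$ for $k<K$. So the one-step estimates we use are necessary as well as sufficient for concentration of the path counts around $v^k$.

Lemma 1 needs independence only within each column of $A$, so the proof also covers undirected graphs.

## 5 Other Random Walks

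Theorem 1 is now proved. The same chain handles two other natural readings of "random walk probability."

### Moving to a uniform neighbor

Let $d_y$ be the out-degree of $y$ and let $W_{yx}=A_{yx}/d_y$, with a zero row if $d_y=0$. Put

$$\kappa_J=\sum_I\omega_{JI}\Theta_I,\qquad \Lambda'=\min_{x,y:\ M_{yx}>0}|V_{c(y)}|\,M_{yx}.$$

In the setting of item 4 above, $\Lambda'$ also lies between $\tilde\mu/R$ and $\tilde\mu$.

**Theorem 2.** *If $\Lambda'/\log n\to\infty$, the conclusion of Theorem 1 holds for $p^k=uW^k$, with $D_{JI}$ replaced by $\omega_{JI}\Theta_I/\kappa_J$.*

**Proof:** Let $\bar d_y=(\mathbf 1M)_y=\theta_y\kappa_{c(y)}$, which is at least $\Lambda'$. Since $M$ is symmetric, Lemma 1 applied to $A^{T}$ and $w=\mathbf 1$ gives $d\simeq\bar d$.

Take $v^0=u$, define $v^k$ for $k\ge1$ as before from the new $q^k$, and set $w^k_y=v^k_y/\bar d_y$. For every $k\ge0$ and every $J$,

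$$\sum_{y\in V_J}w_y^k\theta_y=\frac{q_J^k}{\kappa_J},\qquad \max_{y\in V_J}w_y^k\le\frac{q_J^k}{\kappa_J\,|V_J|\min_{z\in V_J}\theta_z}.$$

Hence $(w^kM)_x=\sum_J\theta_x\omega_{Jc(x)}q_J^k/\kappa_J=v_x^{k+1}$, and the term $J=c(y)$ is at least $\Lambda'w_y^k$ whenever $M_{yx}>0$. From $d\simeq\bar d$, (1) and Lemma 1 we get $v^kW\simeq w^kA\simeq v^{k+1}$. The chain (3), with $W$ in place of $A$, gives $uW^k\simeq v^k$. Finally, $\sum_Jq_J^k=1$ because the new matrix is stochastic. ∎

### Starting from a single node

Replace $u$ by the point mass $e_s$ at a specified $s\in V_{C_0}$. The conclusion now fails at $k=1$, since $p^1$ vanishes outside the neighborhood of $s$. It still holds for $2\le k\le K$ in the dense directed model, where all $\theta_x$, $\omega_{JI}$ and $|V_J|/n$ lie between positive constants.

Indeed, $(A^2)_{sx}=\sum_{y\ne s,x}A_{sy}A_{yx}$ is a sum of independent Bernoulli variables. Its mean is $(M^2)_{sx}-O(1)$, which has order $n$. By (2) and a union bound, $e_sA^2\simeq e_sM^2$. In the notation of Section 4.2, $e_sM$ is a positive multiple of $v^1$, so $e_sM^2$ is a positive multiple of $v^2$. Now enter the chain (3) at $v^2A^{k-2}$ and normalize.

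## 6 Results on Examples

### 6.1 Large expected degrees are not enough

Take one community with $\omega=1$ and write $\Theta=\sum_y\theta_y$. Give $h=\lceil n^{3/10}\rceil$ hubs the parameter $1$, and give all other nodes the parameter $t=n^{-2/5}$. Then $\tilde\mu=t\Theta\sim n^{1/5}\gg\log n$. Lemma 1 gives $\mathbf 1A\simeq\Theta\theta$, and so $\mathbf 1A^2\simeq\Theta\,(\theta A)$.

The hubs are all joined to one another, so a hub $z$ has $(\theta A)_z/\theta_z\ge h-1$. A fixed non-hub $x$ receives no edge from a hub with probability at least $1-ht\to1$. In that case $(\theta A)_x/\theta_x$ is its in-degree, which is $(1+o(1))n^{1/5}$. Thus, with probability tending to one,

$$\frac{p^2_z/\theta_z}{p^2_x/\theta_x}\ge(1-o(1))\,n^{1/10}.$$

No formula depending only on the community can hold here.

The condition on $\tilde\mu$ is also insufficient for Theorem 2. Again take one community with $\omega=1$. Give half the nodes the parameter $1$ and half the parameter $t=n^{-2/3}$, so that $\tilde\mu\sim n^{1/3}/2$. By Lemma 1, the in-degrees and out-degrees are $\simeq\Theta\theta$. A fixed light node $x$ has only heavy in-neighbors with probability at least $1-nt^2\to1$. Then $(uW)_x=(1+o(1))\,t/n$, whereas the formula predicts $t/\Theta\sim2t/n$.

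### 6.2 Community edge counts need not concentrate

Take three equal communities with $\theta\equiv1$, $C_0=1$, and

$$\omega_{II}=\tfrac12,\qquad \omega_{12}=\omega_{13}=\tfrac14,\qquad \omega_{23}=\tfrac1n .$$

A fixed node of $V_3$ receives no edge from $V_2$ with probability tending to $e^{-1/3}$. The conclusion of Lemma 1 of [1] is therefore false in this model.

Here $\Lambda=1/3$, but our proof still applies. The nonzero entries of $v^0$ equal $3/n$, and for each fixed $k\ge1$ all entries of $v^k$ have order $n^{k-1}$. Our Lemma 1 thus holds for each $v^k$ with $L$ of order $n$, and (3) gives the conclusion of Theorem 1. The intermediate statement of the earlier proof has been removed, and is not implicit in ours.

## 7 Conclusion and Continuation

The probabilistic content of the theorem is one Chernoff bound for a deterministic vector times $A$. Some such estimate is unavoidable, since the case $k=1$ with one community already asks for uniform concentration of the normalized in-degrees. Nonnegativity extends it to every fixed length.

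The argument gives $uA^k\simeq uM^k$ in any model with independent edges for which $u,uM,\dots,uM^{k-1}$ satisfy the hypothesis of Lemma 1. Estimates uniform over all walk lengths would need further information about mixing, and we do not claim them.

## Work Breakdown

The theorem and the normalization by $\theta$ are Ragain's [1], building on [2]. Replacing factors one at a time is a classical device, familiar from Lindeberg's proof of the central limit theorem and from "Lady Windermere's fan" in numerical analysis. This note contributes its use with entrywise relative error to eliminate the community edge counts, together with the corrected statement, the variants in Section 5, and the examples.
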